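# Oracle Inequalities and Minimax Rates for Many Sparse Principal Components based on Reflected Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Component-wise sparse principal component analysis estimates the leading $k$ eigenvectors of a $p\times p$ covariance matrix one after another, each having at most $s$ nonzero entries. Shi, Yang and Xue (2023) obtained the squared error $s\log p/n$ for every component, with fixed eigenvalues and $n\gg s^{2k}\log p$. We replace projection deflation by a reflection under which earlier errors do not accumulate, and prove oracle inequalities with absolute constants. For fixed eigenvalues, the requirement drops to $n\gtrsim h:=s\log(ep/s)$. We also let $k$ grow and the leading eigenvalues approach each other. If they are $\delta$-separated and the $j$-th lies $\Delta_j$ above the remaining spectrum, the minimax squared error for the $j$-th component is
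$$\frac1{n\delta^2}+\frac{h}{n\Delta_j^2}+\frac{h^2}{n^2\delta^2\Delta_j^2}.$$
We prove this for $k\ge2$, $3\le s\le p^{1/3}$ and $\log^2(ek)\le h$, once $n$ exceeds the size needed to estimate all $k$ components by a factor polylogarithmic in $k$. A polynomial-time version attains $h/(n\delta^2)$ for all components from $n\gtrsim(s^2\log p+h\log k)/\delta^2$ samples.

**Keywords:** Sparse principal components; Deflation; Small eigengaps; Minimax rates

## 1 Introduction

Sparse principal component analysis (PCA) is used to summarize high-dimensional data by a few interpretable directions. Ordinary PCA can be inconsistent in this regime, and sparsity restores consistency (Johnstone and Lu, 2009).

Available methods include penalized regression (Zou et al., 2006), semidefinite relaxation (d'Aspremont et al., 2007; Vu et al., 2013), thresholded iterations (Ma, 2013; Wang et al., 2014) and random projections (Gataric et al., 2020). Several principal components (PCs) are commonly obtained by deflation (Mackey, 2009). Jambulapati et al. (2024) analyze inexact deflation without sparsity. With sparsity there is a further obstacle: projecting out an accurate sparse estimate can leave a matrix whose leading eigenvector is dense (Kumar et al., 2026).

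On the theoretical side, Vu and Lei (2012) found the minimax rate for the first PC. For eigenvalues of constant order and eigengap $\delta$, it is $h/(n\delta^2)$, where $h=s\log(ep/s)$. Birnbaum et al. (2013) and Ma (2013) treat further PCs in spiked models with a bounded number of separated spikes. Cai et al. (2013) and Vu and Lei (2013) treat principal subspaces. Li et al. (2021) study small eigengaps without sparsity. The closest work is Shi, Yang and Xue (2023). They prove the squared error $O(s\log p/n)$ for each of $k$ PCs of a general covariance matrix, given consistent initial values, fixed eigenvalues and $n\gg s^{2k}\log p$.

These results leave two questions open. The first is the cost of the number of components. One can recover the $j$-th PC by subtracting estimated projectors of ranks $j$ and $j-1$, but this pays for the union of $j$ supports. For $k$ disjoint supports, the resulting guarantees need at least order $ks/\delta^2$ samples, and order $k^2s^2/\delta^2$ for the semidefinite methods. The second question is the cost of close eigenvalues. A bounded spectrum with many PCs must have small gaps, and it is not clear that the price $h$ of variable selection should be multiplied by $\delta^{-2}$.

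We answer both questions.

- **Methodology.** We introduce *reflected deflation*. At the population level, the next eigenvector is an exact null vector of the deflated matrix even when the earlier estimates are inexact. The constrained version needs only $s$ and $k$ as inputs.

- **Theory.** We prove an oracle inequality for every component with absolute constants (Theorem 1). It removes the exponential requirement of Shi et al. and covers approximate sparsity for all components. We then obtain the three-term rate in the abstract (Theorem 2) and a matching lower bound (Theorem 3). In particular, individual PCs can be estimated consistently even when $h/(n\delta^2)\to\infty$. Finally, a polynomial-time version attains $h/(n\delta^2)$ with a sample size only logarithmic in $k$ (Theorem 4).

Section 2 explains the idea and Section 3 defines the estimators. Section 4 states the results, and Section 5 proves them. The lemmas are proved in the appendices.

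**Notations.** The letters $C,c$ denote positive absolute constants. In hypotheses, $C$ is sufficiently large and $c$ sufficiently small. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\Pi_W$ is the orthogonal projector onto the column space of $W$. The standard basis is $e_1,\dots,e_p$, and $\mathcal S$ is the set of unit vectors with at most $s$ nonzero entries. We write
$$\operatorname{dist}(u,v)=\min_\pm\|u\pm v\|_2,\qquad h=s\log(ep/s),\qquad L=\log(ek).$$
Throughout, $1\le k<p$ and $1\le s\le p$, so that $L\le h$. The number $t\ge1$ is a confidence parameter.

## 2 Preliminaries

Let $x_1,\dots,x_n\in\mathbb R^p$ be i.i.d. with mean zero and covariance $\Sigma$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_p$, with orthonormal eigenvectors $\beta_1,\dots,\beta_p$. Put
$$\widehat\Sigma=\frac1n\sum_i x_ix_i^\top,\qquad E=\widehat\Sigma-\Sigma,\qquad B_m=[\beta_1,\dots,\beta_m],\qquad Q=I-B_kB_k^\top .$$
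The number $\delta>0$ is a lower bound on the first $k$ eigengaps, and $\Delta_j=\lambda_j-\lambda_{k+1}$.

### 2.1 Revisiting Shi, Yang and Xue (2023)

Given earlier estimates $W=[w_1,\dots,w_{j-1}]$, Shi et al. apply a penalized rank-one fit to $(I-\Pi_W)\widehat\Sigma(I-\Pi_W)$. Their analysis incurs two losses. First, $\beta_j$ is generally not an eigenvector of $(I-\Pi_W)\Sigma(I-\Pi_W)$, so each step inherits the earlier errors, multiplied by an inverse eigengap. Second, their $\ell_1$ bound for the Gram–Schmidt vectors loses a factor $s$ at each step. This produces the condition $s^k\sqrt{\log p/n}\to0$ in their Theorem 2 and Corollary 3.

### 2.2 Characterization of a stable deflation

We measure the error for the $j$-th PC by the risk
$$R_j(u)=\sum_{l=1}^p|\lambda_l-\lambda_j|(\beta_l^\top u)^2 .$$
For a unit vector $u$, $R_1(u)=\lambda_1-u^\top\Sigma u$ is the excess reconstruction error.

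Let $A=\Sigma-\lambda_jI$, suppose that $W^\top AW\succ0$, and consider
$$2AW(W^\top AW)^{-1}W^\top A-A. \tag{1}$$
If $W=B_{j-1}$, the quadratic form of this matrix is $R_j$, because the positive eigenvalues of $A$ are kept and the negative ones change sign. For *every* admissible $W$, the matrix annihilates $\beta_j$, because $A\beta_j=0$. Errors in $W$ therefore affect the curvature around the target but do not move the target.

Formula (1) is a reflection in the indefinite inner product defined by $A$, a classical construction (Bognár, 1974). Without the shift and the factor 2 it is, up to sign, the Schur complement deflation of Mackey (2009).

## 3 Methodology

### 3.1 Estimation of the first PC

We take the usual estimator $w_1\in\arg\max_{u\in\mathcal S}u^\top\widehat\Sigma u$. Its value is the smallest $\tau$ for which $\tau I-\widehat\Sigma$ is nonnegative on $\mathcal S$. This description extends to further PCs.

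### 3.2 Estimation of further PCs

For $W=[w_1,\dots,w_{j-1}]$, let $G_\tau=W^\top(\widehat\Sigma-\tau I)W$. When $G_\tau\succ0$, define
$$F_\tau=2(\widehat\Sigma-\tau I)WG_\tau^{-1}W^\top(\widehat\Sigma-\tau I)-(\widehat\Sigma-\tau I).$$
For $j=1$ the first term and the condition on $G_\tau$ are absent. The matrix $F_\tau$ depends on $W$ only through its column space.

**Algorithm 1** (Reflected deflation). *Input:* $s$ and $k$. For $j=1,\dots,k$, perform Steps 1 and 2. Then perform Steps 3 and 4.

1. **[Shift]** Set $\tau_j=\inf\{\tau: G_\tau\succ0\text{ and }u^\top F_\tau u\ge0\text{ for all }u\in\mathcal S\}$.
2. **[Minimization]** Choose $w_j\in\arg\min_{u\in\mathcal S}u^\top F_{\tau_j}u$.
3. **[Rotation]** Let $y_1,\dots,y_k$ be the eigenvectors of the compression of $\widehat\Sigma$ to $\operatorname{span}(w_1,\dots,w_k)$, ordered by decreasing eigenvalue.
4. **[Truncation]** Keep the $s$ entries of $y_j$ that are largest in absolute value, and normalize to obtain $\widehat\beta_j$.

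If a step is undefined, the output is arbitrary. Step 3 is the Rayleigh–Ritz procedure (Parlett, 1998).

### 3.3 A penalized formulation

Steps 1 and 2 are combinatorial. The following version runs in polynomial time and uses $\delta$ as an additional input. Put
$$\eta^2=\frac{h+t+L}{n\delta^2},\qquad \rho=\frac{C_0\delta\eta}{\sqrt s},$$
where $C_0$ is a large absolute constant. Given a shift $\tau_j$ and a unit vector $\bar u_j$, consider
$$\min_{u\in\mathcal C}\ \tfrac12u^\top(F_{\tau_j}-\tfrac\delta2I)u+\rho\|u\|_1,\qquad \mathcal C=\{u:\|u\|_2\le1,\ \|u\|_1\le\sqrt s,\ \bar u_j^\top u\ge\tfrac34\}.$$
Following Loh and Wainwright (2015), Elsener and van de Geer (2018) and Shi et al., we ask only for a stationary point. Here this means any $w_j\in\mathcal C$ with
$$(w_j-u)^\top(F_{\tau_j}-\tfrac\delta2I)w_j+\rho\|w_j\|_1-\rho\|u\|_1\le\delta\eta^2\quad\text{for all }u\in\mathcal C. \tag{2}$$

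Initial values can be found by a *scan* that uses the relaxation of d'Aspremont et al. (2007),
$$\mathcal H=\{H\succeq0:\operatorname{tr}H=1,\ \|H\|_1\le2s\}.$$
Fix a small absolute constant $\nu$. Run through the points $\tau=0,\nu^2\delta,2\nu^2\delta,\dots$ of $[0,2]$ at which $G_\tau\succ0$. At each, find $H\in\mathcal H$ minimizing $\langle F_\tau,H\rangle$ to within $\nu^2\delta$. Stop as soon as $\langle F_\tau,H\rangle\ge-\nu\delta$. Return this $\tau$ as $\tau_j$, and a leading eigenvector of $H$ as $\bar u_j$.

## 4 Theoretical Analysis

**Assumption 1.**

- **1.A (Sub-gaussianity).** $\lambda_1\le1$, and $\|u^\top x_1\|_{\psi_2}\le2$ for all unit vectors $u$.
- **1.B (Separation).** $\lambda_j-\lambda_{j+1}\ge\delta$ for $1\le j\le k$.
- **1.C (Sparsity).** $\beta_1,\dots,\beta_k\in\mathcal S$.

Every sub-Gaussian vector satisfies 1.A after rescaling. The supports may overlap in any way. Nothing further is assumed about the other eigenpairs, and $\Sigma$ may be singular.

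### 4.1 Oracle inequalities for all components

We weight errors by eigenvalue distances, in the spirit of relative perturbation theory (Jirak and Wahl, 2020). Let $g_{il}=\max(|\lambda_i-\lambda_l|,\delta)$. Then $g_{lj}\le g_{li}+g_{ij}$, and $\Delta_i=g_{i,k+1}$ for $i\le k$. By 1.B, for every $l\le p$,
$$\sum_{i\le k}g_{il}^{-1}\le CL/\delta,\qquad \sum_{i\le k}g_{il}^{-2}\le C/\delta^2. \tag{3}$$
For $j\le k$ define
$$\|y\|_{(j)}^2=\sum_lg_{lj}(\beta_l^\top y)^2=R_j(y)+\delta(\beta_j^\top y)^2 .$$
If $u$ is a unit vector with $\beta_j^\top u\ge0$, then
$$\delta\|u-\beta_j\|_2^2\le\|u-\beta_j\|_{(j)}^2\le2R_j(u). \tag{4}$$

Sparsity matters only outside the leading eigenspace. We measure it by the seminorm
$$[y]=\inf\Big\{\sum_r\|Qu_r\|_2:\ Qy=\sum_rQu_r,\ \|u_r\|_0\le s\Big\},$$
and put
$$N_j(y)=\|y\|_{(j)}+\sqrt{\Gamma_j}\,[y],\qquad \eta_j^2=\frac{t+L}{n\delta^2}+\frac h{n\delta\Gamma_j}.$$
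In the *constrained setting* (Algorithm 1) we take $\Gamma_j=\Delta_j$. In the *penalized setting* (Section 3.3) we take $\Gamma_j=\delta$, so that $\eta_j=\eta$. Since $\Delta_j\|Qy\|_2^2\le\|y\|_{(j)}^2$,
$$N_j(y)\le2\|y\|_{(j)}\quad\text{if }Qy=Qu\text{ for some }u\text{ with }\|u\|_0\le s. \tag{5}$$
Splitting $y$ into blocks of $s$ entries in decreasing order of magnitude gives $[y]\le\|y\|_2+\|y\|_1/\sqrt s$. Hence, in the penalized setting,
$$N_j(y)\le2\|y\|_{(j)}+\sqrt{\delta/s}\,\|y\|_1. \tag{6}$$

The following lemmas hold in both settings, under 1.A and 1.B. The first controls the sampling error.

**Lemma 1.** *Suppose $\eta_k\le1$. With probability at least $1-e^{-t}$, for all $j\le k$ and $y,y'\in\mathbb R^p$,*
$$|y^\top Ey'|\le C\eta_jN_j(y)N_j(y').$$
*In the penalized setting, $\|Ey\|_\infty\le C\eta\sqrt\delta\,N_j(y)$ holds on the same event.*

The second shows that estimates which are accurate in their own norms are jointly accurate in each of the norms.

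**Lemma 2.** *Let $W=[w_1,\dots,w_m]$ with $m\le k$. Suppose that positive numbers $\varepsilon_i$ and $\theta$ satisfy*
$$N_i(w_i-\beta_i)^2\le\varepsilon_i\quad(i\le m),\qquad \max_{l\le p}\sum_{i\le m}\frac{\varepsilon_i}{g_{il}}\le\theta^2. \tag{7}$$
*Then for all $a\in\mathbb R^m$ and $j\le k$,*
$$\|(W-B_m)a\|_2\le\theta\|a\|_2,\qquad N_j((W-B_m)a)\le3\theta\|B_ma\|_{(j)} .$$

The third is the sample version of the observations in Section 2.2.

**Lemma 3.** *Work on the event of Lemma 1. Let (7) hold with $m=j-1$ and $\eta_j\le\theta\le c$. Suppose $\zeta:=|\tau-\lambda_j|/\delta\le c$. Then $G_\tau\succ0$. Put*
$$M=F_\tau-(\tau-\lambda_j)I,\qquad \kappa^2=\delta\sum_{i<j}\varepsilon_i/g_{ij}^2\le\theta^2 .$$

*(a) For all $y$, $\ |y^\top My-R_j(y)|\le C(\theta+\zeta)\|y\|_{(j)}^2+C\eta_jN_j(y)^2$.*

*(b) For all $y$, $\ |y^\top M\beta_j|\le C\sqrt\delta\,\{\eta_jN_j(y)+\zeta\kappa\|y\|_{(j)}\}$.*

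*(c) If $x\ge0$ and $u$ is a unit vector with $\operatorname{dist}(u,\beta_j)\le1/4$, then $u^\top F_{\lambda_j-x}u\le u^\top F_{\lambda_j}u-x/2$.*

*(d) In the penalized setting, every $H\in\mathcal H$ satisfies*
$$\langle M,H\rangle\ge\tfrac\delta4(1-\beta_j^\top H\beta_j)-C\delta(\theta+\zeta+s\eta^2)-2s\|E\|_\infty .$$

In (b), the earlier errors appear only after multiplication by the error $\zeta$ of the shift. This is why they do not accumulate.

**Theorem 1** (Oracle inequality for all components)**.** *Let 1.A and 1.B hold, and put $R_j^*=\min_{u\in\mathcal S}R_j(u)$. Suppose that $\max_{j\le k}R_j^*\le c\delta/L$ and*
$$n\ge C\left\{\frac{L(t+L)}{\delta^2}+\frac h\delta\min\Big(\frac L{\Delta_k},\frac1\delta\Big)\right\}. \tag{8}$$
*With probability at least $1-e^{-t}$, the vectors $w_j$ of Algorithm 1 satisfy, for all $j\le k$,*
$$\frac\delta2\operatorname{dist}^2(w_j,\beta_j)\le R_j(w_j)\le2R_j^*+C\left(\frac{t+L}{n\delta}+\frac h{n\Delta_j}\right).$$

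**Corollary 1** (Exact sparsity)**.** *Let Assumption 1 hold and $n\ge C\{h+L(t+L)\}/\delta^2$. With probability at least $1-e^{-t}$, for suitable signs and all $j\le k$,*
$$\|w_j-\beta_j\|_2\le\frac C\delta\sqrt{\frac{h+t}n},\qquad \|w_j-\beta_j\|_1\le\frac C\delta\sqrt{\frac{s(h+t)}n}.$$
*On the same event, $W=[w_1,\dots,w_k]$ satisfies $\|\Pi_W-B_kB_k^\top\|_F^2\le Ck(h+t)/(n\delta^2)$.*

For fixed eigenvalues, this gives all three rates in Corollary 3 of Shi et al. It needs $n\gtrsim s\log(ep/s)$ in place of $n\gg s^{2k}\log p$, and no initial values.

**Corollary 2** (Approximate sparsity)**.** *Let 1.A and 1.B hold with $\delta$ fixed. Suppose $\|\beta_j\|_q^q\le s_q$ for all $j\le k$ and some $0<q<2$, and that*
$$r_n:=s_q\{\log(ep)/n\}^{1-q/2}\to0 .$$
*With $s=\min(p,\lceil s_q\{n/\log(ep)\}^{q/2}\rceil)$, we have $\max_{j\le k}\operatorname{dist}^2(w_j,\beta_j)=O_P(r_n)$.*

Shi et al. obtain this rate for the first component only, with $q<1$.

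### 4.2 Minimax bounds for close eigenvalues

The rotation step separates the effect of the small gaps $\delta$ from that of the gaps $\Delta_j$.

**Theorem 2** (Upper bound)**.** *Let Assumption 1 hold, and suppose*
$$n\ge CL^2\left(\frac{t+L}{\delta^2}+\frac h{\delta\Delta_k}\right). \tag{9}$$
*For each $j\le k$, with probability at least $1-2e^{-t}$,*
$$\operatorname{dist}^2(\widehat\beta_j,\beta_j)\le C\left(\frac t{n\delta^2}+\frac{h+L^2}{n\Delta_j^2}+\frac{h^2}{n^2\delta^2\Delta_j^2}\right).$$

For $\Delta\ge\delta$, let $\mathcal P(\delta,\Delta)$ be the class of distributions satisfying Assumption 1 and $\Delta_k\ge\Delta$. On this class $\Delta_j\ge D_j:=\Delta+(k-j)\delta$. Put
$$\psi_j=\frac1{n\delta^2}+\frac h{nD_j^2}+\frac{h^2}{n^2\delta^2D_j^2}.$$

**Theorem 3** (Lower bound)**.** *Let $2\le k\le p/2$, $3\le s\le p^{1/3}$ and $D_1\le1/8$. For all $n$ and all $j\le k$,*
$$\inf_{\widetilde\beta}\ \sup_{\mathcal P(\delta,\Delta)}\ \mathbb P\{\operatorname{dist}^2(\widetilde\beta,\beta_j)\ge c\min(1,\psi_j)\}\ge\tfrac14 .$$
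*The bound already holds over the Gaussian spiked models in the class.*

In the setting of Theorem 3, $\psi_j$ is therefore the minimax rate in probability for every $j$, provided that $L^2\le h$ and $n\ge CL^2\{L/\delta^2+h/(\delta\Delta)\}$. Up to the powers of $L$, this sample size is necessary for estimating all $k$ components. When $\Delta=\delta$ and $L^2\le h$, Corollary 1 attains the optimal sample size $h/\delta^2$ with no logarithmic loss.

The third term has a simple source. Tilting the plane of two neighboring PCs in a sparse direction by an angle $\phi$ is undetectable when $\phi^2\lesssim h/(nD_j^2)$. The tilt changes the covariance within the original plane by about $D_j\phi^2$, which turns the eigenvectors there by about $D_j\phi^2/\delta$. A term of the same order in $h/n$ appears in the estimation of sparse quadratic functionals (Collier et al., 2017).

For example, take $\Delta\asymp1$, $h\asymp n^{3/4}$, $\delta=n^{-1/5}$ and any $2\le k\le cn^{1/5}$. The usual bound $h/(n\delta^2)$ diverges. The minimax rate is $n^{-1/10}$, and it comes from the third term.

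### 4.3 Bounds for stationary points

**Theorem 4** (Penalized formulation)**.** *Let Assumption 1 hold and $n\ge CL(h+t)/\delta^2$. The following hold with probability at least $1-2e^{-t}$.*

*(a) Suppose that $\operatorname{dist}(\bar u_j,\beta_j)\le1/4$ and $|\tau_j-\lambda_j|\le c\delta$ for all $j\le k$. Then every sequence of points satisfying (2) obeys, for suitable signs and all $j\le k$,*
$$\Big\|\frac{w_j}{\|w_j\|_2}-\beta_j\Big\|_2\le\frac C\delta\sqrt{\frac{h+t}n},\qquad \Big\|\frac{w_j}{\|w_j\|_2}-\beta_j\Big\|_1\le\frac C\delta\sqrt{\frac{s(h+t)}n}.$$

*(b) If also $n\ge Cs^2\{t+\log(ep)\}/\delta^2$, the scan supplies such initial values, and the whole procedure runs in time polynomial in $n$ and $p$.*

Part (a) applies to the consistent initial vectors assumed by Shi et al. Indeed, for fixed eigenvalues and $h/n\to0$, truncating such a vector to $s$ entries and taking its sample Rayleigh quotient gives a consistent shift. In (b), the exponent of $s$ is believed to be unimprovable in polynomial time, already for $k=1$ (Berthet and Rigollet, 2013; Wang et al., 2016).

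## 5 Collection of technical proofs

We use one standard concentration bound (Vershynin, 2010, Remark 5.40; see also Lemma 8 of Shi et al.). Under 1.A, for a fixed subspace $U$ of dimension $d$ and $x\ge0$, with probability at least $1-2e^{-x}$,
$$\|\Pi_UE\Pi_U\|_{\rm op}\le C\left(\sqrt{\frac{d+x}n}+\frac{d+x}n\right). \tag{10}$$

### 5.1 Proof of Theorem 1

Put
$$\varepsilon_i=C_1(R_i^*+\delta\eta_i^2),\qquad \theta^2=\max_l\sum_{i\le k}\varepsilon_i/g_{il}.$$
The absolute constant $C_1\ge1$ is chosen at the end. We have $\eta_j\le\theta$ and $R_j^*\le\delta\theta^2$. By (3) and the Cauchy–Schwarz inequality,
$$\sum_{i\le k}\frac1{\Delta_ig_{il}}\le\frac C\delta\min\Big(\frac L{\Delta_k},\frac1\delta\Big).$$
Hence, once $C_1$ is fixed, the hypotheses make $\theta$ as small as we wish. The constants $C$ below do not depend on $C_1$.

Work on the event of Lemma 1. Suppose inductively that $N_i(w_i-\beta_i)^2\le\varepsilon_i$ for $i<j$, after changes of sign.

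**I. Expansion of the objective.** Let $\zeta=|\tau-\lambda_j|/\delta\le c$ and $\xi=\eta_j+\theta\zeta$. Lemma 3(b) gives $|\beta_j^\top M\beta_j|\le C\xi\delta$.

Write $u\in\mathcal S$ as $\alpha\beta_j+d$ with $d\perp\beta_j$. Then $\|d\|_{(j)}^2=R_j(u)\ge\delta\|d\|_2^2$, and (5) applies to $d$. Moreover,
$$u^\top Mu=(1-\|d\|_2^2)\,\beta_j^\top M\beta_j+2\alpha\, d^\top M\beta_j+d^\top Md .$$
Lemma 3(a) and (b) give
$$\begin{aligned}|u^\top Mu-\beta_j^\top M\beta_j-R_j(u)|&\le C(\theta+\zeta)R_j(u)+C\xi\sqrt{\delta R_j(u)}\\&\le\tfrac18R_j(u)+C\xi^2\delta .\end{aligned}\tag{11}$$

**II. Location of the shift.** Take $\tau=\lambda_j+C_2\eta_j\delta$, with $C_2$ an absolute constant. For small $\theta$ we have $\xi\le2\eta_j$. By (11), $u^\top F_\tau u\ge(C_2-C)\eta_j\delta$ on $\mathcal S$, which is nonnegative for large $C_2$. Thus $\tau_j\le\lambda_j+C_2\eta_j\delta$.

Let $u^*\in\mathcal S$ attain $R_j^*$. By (4), $\operatorname{dist}(u^*,\beta_j)\le1/4$. Lemma 3(c) and (11) give, for all $x\ge0$,
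$$u^{*\top}F_{\lambda_j-x}u^*\le\tfrac98R_j^*+C\eta_j\delta-x/2 .$$
Hence $\tau_j\ge\lambda_j-3R_j^*-C\eta_j\delta$.

At $\tau=\tau_j$ we therefore have $\zeta\le C\eta_j+3R_j^*/\delta\le C\theta$. In particular, Step 2 is defined, and
$$\xi^2\delta\le C\delta\eta_j^2+C\theta^4R_j^* .$$

**III. The induction step.** Since $w_j^\top Mw_j\le u^{*\top}Mu^*$, (11) yields
$$\tfrac78R_j(w_j)\le\tfrac98R_j^*+C\xi^2\delta .$$
For small $\theta$, it follows that $R_j(w_j)\le2R_j^*+C\delta\eta_j^2$. Together with (4), this is the claim. By (4) and (5), $N_j(w_j-\beta_j)^2\le8R_j(w_j)$ for the appropriate sign. This is at most $\varepsilon_j$ when $C_1$ is a large absolute constant, which closes the induction. ∎

### 5.2 Proof of Corollaries 1 and 2

Under 1.C we have $R_j^*=0$. The $\ell_2$ bound follows from $\Delta_j\ge\delta$ and $L\le h$. The $\ell_1$ bound follows because $w_j-\beta_j$ has at most $2s$ nonzero entries. By Lemma 2, $W$ has rank $k$, so
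$$\|\Pi_W-B_kB_k^\top\|_F^2=2\|(I-\Pi_W)B_k\|_F^2\le2\|W-B_k\|_F^2 .$$

For Corollary 2, the entries of $\beta_j$ outside its $s$ largest have squared norm at most $s_q^{2/q}s^{1-2/q}$, and zero if $s=p$. Normalizing the truncated vector and using $\lambda_1\le1$ gives $R_j^*\le r_n$. Also $h/n\le2r_n$ for large $n$, and $k\le1/\delta$ is bounded. Theorem 1 applies. ∎

### 5.3 Proof of Theorem 2

We keep the event and notation of Section 5.1, with $C_1$ now fixed. Let $W=[w_1,\dots,w_k]$, $B=B_k$ and $d_i=w_i-\beta_i$. Here $\varepsilon_i=C_1\delta\eta_i^2$, and (3) and (9) give $\theta^2L\le c$.

For $|\tau-\lambda_j|\le\delta$, Lemma 1 gives $|y^\top(\widehat\Sigma-\tau I)y'|\le CN_j(y)N_j(y')$. Combining this with Lemmas 1 and 2, we obtain
$$\Big|(Wa)^\top(\widehat\Sigma-\tau I)Wa'-\sum_i(\lambda_i-\tau)a_ia_i'\Big|\le C\theta\|Ba\|_{(j)}\|Ba'\|_{(j)}. \tag{12}$$

**I. The compressed eigenvalue.** At $\tau=\lambda_j\pm\delta/2$ we have $|\lambda_i-\tau|\ge g_{ij}/2$ for all $i\le k$. By (12), $W^\top(\widehat\Sigma-\tau I)W$ then has the same inertia as $\operatorname{diag}(\lambda_i-\tau)$. So the eigenvalue $\mu$ belonging to $y=y_j$ satisfies $|\mu-\lambda_j|<\delta/2$.

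**II. A weighted bound for the eigenvector.** For $b\in\mathbb R^k$ with $b_j=0$, put $b_i'=\operatorname{sign}(\lambda_i-\lambda_j)b_i$. By (12),
$$(Wb')^\top(\widehat\Sigma-\mu I)Wb\ge\tfrac14\|Bb\|_{(j)}^2. \tag{13}$$
The residual $r=(\widehat\Sigma-\mu I)y$ satisfies $W^\top r=0$. By (13), the coefficient of $w_j$ in $y$ cannot vanish. Rescale $y$ so that $y=w_j+Wb$ with $b_j=0$, and put $z=y-\beta_j=d_j+Wb$. Then
$$r=E\beta_j+(\lambda_j-\mu)\beta_j+(\widehat\Sigma-\mu I)(d_j+Wb). \tag{14}$$

Multiply (14) by $w_j^\top$. Since $w_j^\top\beta_j\ge1/2$ and $N_j(w_j)\le2\sqrt\delta$,
$$|\lambda_j-\mu|\le C\sqrt\delta\,\big(\sqrt{\varepsilon_j}+\|Bb\|_{(j)}\big).$$
Next multiply (14) by $(Wb')^\top$. Lemma 2 gives $|\beta_j^\top Wb'|\le3\theta\|Bb\|_{(j)}/\sqrt\delta$, so (13) implies
$$\|Bb\|_{(j)}\le C\sqrt{\varepsilon_j}+C\theta|\lambda_j-\mu|/\sqrt\delta .$$
For small $\theta$, these two inequalities and (14) give
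$$N_j(z)\le C\sqrt{\varepsilon_j},\qquad |v^\top r|\le C\sqrt{\varepsilon_j}\,N_j(v)\quad\text{for all }v\in\mathbb R^p. \tag{15}$$

**III. The residual in the leading eigenspace.** Let $r_i=\beta_i^\top r$ for $i\le k$. For all $a$ we have $(Ba)^\top r=-((W-B)a)^\top r$. Lemma 2, (15) and duality give
$$\sum_{i\le k}r_i^2/g_{ij}\le C\theta^2\varepsilon_j. \tag{16}$$
Since $w_i^\top r=0$, we also have $r_i=-(BB^\top d_i)^\top r-(Qd_i)^\top r$. Bound the first term by (16), and the second by (15) and (5). This gives
$$r_i^2\le C\varepsilon_j\big(\theta^2\|d_i\|_{(j)}^2+\|Qd_i\|_{(j)}^2\big).$$

Put $q_i=g_{ij}^{-1}+\Delta_i^{-1}$. From $g_{lj}\le g_{li}+g_{ij}$ and $\Delta_j\le\Delta_i+g_{ij}$ we get
$$\|d_i\|_{(j)}^2\le2\varepsilon_ig_{ij}/\delta,\qquad \|Qd_i\|_{(j)}^2\le\varepsilon_ig_{ij}q_i,\qquad \varepsilon_i\le\varepsilon_jg_{ij}q_i .$$
Therefore, by (3),
$$\sum_{i\le k}\frac{r_i^2}{g_{ij}^2}\le C\varepsilon_j^2\sum_{i\le k}\Big(\frac{\theta^2q_i}\delta+q_i^2\Big)\le\frac{C\varepsilon_j^2(\theta^2L+1)}{\delta^2}\le C\eta_j^4. \tag{17}$$

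**IV. The Euclidean error.** For $i\le k$ with $i\ne j$,
$$(\lambda_i-\mu)\,\beta_i^\top y=r_i-\beta_i^\top E\beta_j-\beta_i^\top Ez,\qquad|\lambda_i-\mu|\ge g_{ij}/2 .$$
Lemma 1, (15) and duality give $\sum_{i\le k}(\beta_i^\top Ez)^2/g_{ij}\le C\eta_j^2\varepsilon_j$. By (15), also $\|Qy\|_2^2\le C\varepsilon_j/\Delta_j$ and $\beta_j^\top y\ge1/2$. With (17) and $g_{ij}\ge\delta$, we obtain
$$\Big\|\frac y{\beta_j^\top y}-\beta_j\Big\|_2^2\le C\sum_{i\le k,\,i\ne j}\frac{(\beta_i^\top E\beta_j)^2}{g_{ij}^2}+C\eta_j^4+\frac{C\delta\eta_j^2}{\Delta_j}.$$

Apply (10) to each $\operatorname{span}(\beta_i,\beta_j)$ with $x=t+\log(8|i-j|^2)$. Outside an event of probability at most $e^{-t}$, the sum on the right is at most $Ct/(n\delta^2)$. By (9), $(t+L)/(n\delta^2)\le L^{-2}$. Using also $L/(\delta\Delta_j)\le\delta^{-2}+L^2\Delta_j^{-2}$, we find
$$\eta_j^4\le\frac{4t}{n\delta^2}+\frac{2h^2}{n^2\delta^2\Delta_j^2},\qquad \frac{\delta\eta_j^2}{\Delta_j}\le\frac{2t}{n\delta^2}+\frac{h+L^2}{n\Delta_j^2}.$$
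Finally, $\beta_j\in\mathcal S$, so truncation and normalization each at most double the distance to $\beta_j$. ∎

### 5.4 Proof of Theorem 3

We use Le Cam's method. Suppose a sample law $P_0$ and a mixture of sample laws $P_z$ are within total variation distance $1/2$, and the target under $P_0$ is at distance at least $2r$ from every target under $P_z$. Then every estimator errs by at least $r$ with probability at least $1/4$ under one of these laws. The second-moment calculation follows the pattern used for sparse spike detection (Berthet and Rigollet, 2013; Cai et al., 2015).

Choose $j'\in\{1,\dots,k\}$ with $|j'-j|=1$, so that $D_j/2\le D_{j'}\le2D_j$. Put $A=\sum_{l\le k}2D_le_le_l^\top$. All laws below are centered Gaussian.

**I. The first term.** Compare $I/2+A$ with its rotation by an angle $\phi$ in the plane of $e_j$ and $e_{j'}$. Both belong to the class. They differ by at most $C\delta\phi$ in Frobenius norm, and their spectra lie in $[1/2,1]$. The Kullback–Leibler divergence between the sample laws is thus at most $Cn\delta^2\phi^2$. Taking $\phi^2=c\min\{1,1/(n\delta^2)\}$ and using Pinsker's inequality gives a lower bound of this order.

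**II. The tilted family.** Now let
$$\phi^2=c_1\min\Big(\frac h{nD_j^2},\frac\delta{D_j}\Big),\qquad u=\frac{e_j+e_{j'}}{\sqrt2},\qquad \gamma=1-\cos\phi,\qquad J=I-\gamma uu^\top,$$
where $c_1$ is a small absolute constant. For $S\subset\{k+1,\dots,p\}$ of size $m=s-2$, put $z=\mathbf 1_S/\sqrt m$. Let $O_z$ be the rotation of the plane of $u,z$ that sends $u$ to $u\cos\phi+z\sin\phi$. Define
$$\Sigma_z=I/2+O_zAO_z^\top,\qquad \Sigma_0=I/2+JAJ .$$

Each $\Sigma_z$ is in the class, and its $j$-th eigenvector is $\beta^z=Je_j+z\sin\phi/\sqrt2$. The matrix $JAJ$ differs from $A$ only in the block indexed by $\{j,j'\}$, and
$$\|JAJ-A\|_{\rm op}\le4D_j\phi^2\le\delta/2 .$$
So $\Sigma_0$ is also in the class. Its $j$-th eigenvector $\beta^0$ is supported on $\{j,j'\}$, and the two eigenvalues of that block differ by at most $3\delta$.

**III. Separation.** The $z$-component gives $\operatorname{dist}(\beta^0,\beta^z)\ge c\phi$. Next,
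$$|(JAJ)_{jj'}|=\gamma(1-\gamma/2)(D_j+D_{j'})\ge cD_j\phi^2 .$$
In absolute value, the off-diagonal entry of a symmetric $2\times2$ matrix equals its eigengap times the product of the coordinates of a unit eigenvector. Hence $|\beta^0_{j'}|\ge cD_j\phi^2/\delta$, whereas $|\beta^z_{j'}|=\gamma/2\le\phi$. Combining the two bounds,
$$\operatorname{dist}^2(\beta^0,\beta^z)\ge c\Big(\phi^2+\frac{D_j^2\phi^4}{\delta^2}\Big)\ge c\,c_1^2\min\Big(1,\ \frac h{nD_j^2}+\frac{h^2}{n^2\delta^2D_j^2}\Big).$$

**IV. Indistinguishability.** We have
$$\Sigma_z-\Sigma_0=\sin\phi\,(JAuz^\top+zu^\top AJ)+\sin^2\phi\,(u^\top Au)\,zz^\top .$$
Therefore
$$K_z:=\Sigma_0^{-1/2}(\Sigma_z-\Sigma_0)\Sigma_0^{-1/2}=az^\top+za^\top+bzz^\top,$$
where $a\in\operatorname{span}(e_j,e_{j'})$ and $b$ do not depend on $z$, and $\|a\|_2,|b|\le8D_j\phi$.

Let $P_z,P_0$ be the laws of the $n$ observations. Since $\|K_z\|_{\rm op}<1$, Gaussian integration gives
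$$\int\frac{dP_z\,dP_{z'}}{dP_0}=\det(I-K_zK_{z'})^{-n/2}.$$
Put $\varrho=z^\top z'=|S\cap S'|/m$. By Sylvester's determinant identity, the determinant equals $\det(I_2-Y^2)$, where
$$Y=\begin{pmatrix}0&\|a\|_2\,\varrho\\ \|a\|_2&b\varrho\end{pmatrix}.$$
Thus it equals $(1-\|a\|_2^2\varrho)^2-b^2\varrho^2$, which is at least $\exp(-CD_j^2\phi^2\varrho)$.

Draw $S$ and $S'$ independently and uniformly. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). So the chi-square divergence of the mixture from $P_0$ satisfies
$$1+\chi^2\le\exp\Big\{\frac{m^2}{p-k}\big(e^{CnD_j^2\phi^2/m}-1\big)\Big\}\le\exp\{2p^{-1/3}(p^{3Cc_1}-1)\},$$
where we used $h\le3m\log p$. For small $c_1$ the right side is at most 2 for all $p$. The total variation distance is then at most $1/2$. Taking the larger of the two lower bounds proves the theorem. ∎

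### 5.5 Proof of Theorem 4

Work in the penalized setting. Intersect the event of Lemma 1 with
$$\|E\|_\infty\le C\sqrt{\{t+\log(ep)\}/n},$$
which has probability at least $1-e^{-t}$ by (10).

Put $\varepsilon_i=C_1\delta\eta^2$ and define $\theta$ as in Section 5.1. Then $\eta^2\le\theta^2\le CC_1L\eta^2$, so $\theta$ is as small as we wish once $C_1$ is fixed. Suppose inductively that (7) holds with $m=j-1$. Since $\kappa^2\le2C_1\eta^2$, we have $\zeta\kappa\le\eta$ when the constant $c$ in part (a) is small.

**Part (a).** Choose the sign of $\beta=\beta_j$ so that $\|\bar u_j-\beta\|_2\le1/4$. Then $\beta\in\mathcal C$ and $\beta^\top w_j\ge1/2$. Put $d=w_j-\beta$ and $x=-\beta^\top d\in[0,1/2]$.

We have $F_{\tau_j}-\frac\delta2I=M-\delta'I$ for some $\delta'\in[\delta/4,3\delta/4]$. Taking $u=\beta$ in (2) gives
$$d^\top Md+d^\top M\beta+\delta'(x-\|d\|_2^2)\le\rho(\|\beta\|_1-\|w_j\|_1)+\delta\eta^2. \tag{18}$$
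Since $\|d\|_2^2\le x^2+R_j(d)/\delta$ and $x-x^2\ge x^2$,
$$R_j(d)+\delta'(x-\|d\|_2^2)\ge\tfrac14\|d\|_{(j)}^2 .$$
By (6) and $\|d\|_1\le2\sqrt s$,
$$N_j(d)^2\le8\|d\|_{(j)}^2+4\delta\|d\|_1/\sqrt s .$$
Sparsity of $\beta$ gives
$$\|\beta\|_1-\|w_j\|_1\le2\sqrt{s/\delta}\,\|d\|_{(j)}-\|d\|_1 .$$
Inserting these bounds, (6) and Lemma 3(a), (b) into (18), we get
$$\tfrac18\|d\|_{(j)}^2+\Big(\rho-\frac{C\delta\eta}{\sqrt s}\Big)\|d\|_1\le(C+2C_0)\sqrt\delta\,\eta\,\|d\|_{(j)}+\delta\eta^2 .$$
Fix $C_0\ge2C$. Then $\|d\|_{(j)}\le C\sqrt\delta\,\eta$ and $\|d\|_1\le C\sqrt s\,\eta$. By (6), $N_j(d)^2\le C\delta\eta^2$ with $C$ independent of $C_1$. Choosing $C_1$ at least this large closes the induction.

Normalizing $w_j$ moves it by at most $\|d\|_2$ in $\ell_2$ and at most $2\sqrt s\|d\|_2$ in $\ell_1$. Since $L\le h$, part (a) follows.

**Part (b).** We show, within the same induction, that the scan succeeds at step $j$. With a large constant in the sample size, $\theta$, $s\eta^2$ and $s\|E\|_\infty/\delta$ are all at most $\nu^2$. For $\zeta\le c$, Lemma 3(d) becomes
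$$\langle M,H\rangle\ge\tfrac\delta4(1-\beta^\top H\beta)-C\delta(\zeta+\nu^2). \tag{19}$$
At a grid point in $[\lambda_j,\lambda_j+\nu^2\delta]$, this gives $\langle F_\tau,H\rangle\ge-C\nu^2\delta\ge-\nu\delta$. The scan therefore stops there at the latest.

At $\tau=\lambda_j-x$ with $x\ge0$, the feasibility of $\beta\beta^\top$ and Lemma 3(b), (c) show that the computed value is at most $C\nu^2\delta-x/2$. So the scan cannot stop when $x>4\nu\delta$. At the stopping point, then, $\zeta\le4\nu$.

At that point, $\langle M,H\rangle\le\beta^\top M\beta+\nu^2\delta\le C\nu\delta$, and (19) gives $\beta^\top H\beta\ge1-C\nu$. The top eigenvalue of $H$ is at least $\beta^\top H\beta$, so its other eigenvalues sum to at most $C\nu$. Hence $(\bar u_j^\top\beta)^2\ge1-2C\nu$. For small $\nu$, both requirements of (a) hold.

It remains to bound the running time. Each scan solves $O(1/\delta)=O(\sqrt n)$ semidefinite programs. By Lemma 3(a) and (6), $\|F_{\tau_j}-\frac\delta2I\|_{\rm op}\le\Lambda:=Cp$. A proximal gradient step $u\mapsto u^+$ on $\mathcal C$ with step size $1/\Lambda$ is a convex program. It lowers the objective by at least $\Lambda\|u^+-u\|_2^2/2$. By its optimality condition, the left side of (2) at $u^+$ is at most $4\Lambda\|u^+-u\|_2$. The objective varies by $O(\Lambda)$ on $\mathcal C$, and $\delta\eta^2\ge1/n$. Hence (2) is reached within $O(p^2n^2)$ steps. ∎

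## 6 Conclusion

Reflected deflation estimates many sparse PCs without accumulating error. It reduces the sample size in the main theorem of Shi et al. from $s^{2k}\log p$ to $s\log(ep/s)$. Followed by one rotation, it attains a minimax rate that distinguishes the gaps among the PCs from their gaps to the remaining spectrum.

Some limits remain. The results concern the reflected estimators, and do not show that projection deflation has the same guarantees. We have not removed the powers of $\log k$ from (9). The three-term rate is proved only for the combinatorial estimator. Finally, the noise is measured on the scale of the largest eigenvalue, so sharper bounds may hold when the remaining spectrum is much smaller.

## A Proof of Lemmas

### A.1 Proof of Lemma 2

Put $d_{il}=\beta_l^\top(w_i-\beta_i)$, so that $\sum_lg_{il}d_{il}^2\le\varepsilon_i$. For any positive weights $q_i$, the Cauchy–Schwarz inequality gives
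$$\Big(\sum_ia_id_{il}\Big)^2\le\Big(\sum_i\frac{\varepsilon_i}{q_ig_{il}}\Big)\Big(\sum_iq_ia_i^2\,\frac{g_{il}d_{il}^2}{\varepsilon_i}\Big).$$
Taking $q_i=1$ and summing over $l$ proves the first claim.

Next take $q_i=g_{ij}$ and multiply by $g_{lj}$. Since $g_{lj}/(g_{ij}g_{il})\le g_{ij}^{-1}+g_{il}^{-1}$, summing over $l$ gives
$$\|(W-B_m)a\|_{(j)}^2\le2\theta^2\|B_ma\|_{(j)}^2 .$$
Finally,
$$\sqrt{\Gamma_j}\,[(W-B_m)a]\le\sum_i|a_i|\sqrt{\frac{\varepsilon_i\Gamma_j}{\Gamma_i}}\le\|B_ma\|_{(j)}\Big(\sum_i\frac{\varepsilon_i\Gamma_j}{\Gamma_ig_{ij}}\Big)^{1/2}.$$
The last sum is at most $\theta^2$ in the penalized setting. In the constrained setting it is at most $\sum_i\varepsilon_i(g_{ij}^{-1}+g_{i,k+1}^{-1})\le2\theta^2$. The second claim follows because $2\sqrt2\le3$. ∎

### A.2 Proof of Lemma 3

Write $B=B_{j-1}$, $G=G_\tau$ and $\|\cdot\|=\|\cdot\|_{(j)}$. Lemma 2 gives $N_j(Wa)\le(1+3\theta)\|Ba\|$. Also $|y^\top(\Sigma-\lambda_jI)y'|\le\|y\|\|y'\|$ and $\delta|y^\top y'|\le\|y\|\|y'\|$. Lemmas 1 and 2 therefore give
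$$\begin{aligned}a^\top Ga&=\{1+O(\theta+\zeta)\}\|Ba\|^2,\\ (Wa)^\top(\Sigma-\tau I)y&=(Ba)^\top(\Sigma-\lambda_jI)y+O(\theta+\zeta)\|Ba\|\|y\|,\end{aligned}$$
with absolute implied constants. In particular $G\succ0$. Define
$$T_0=G^{-1/2}W^\top(\Sigma-\tau I),\qquad T_1=G^{-1/2}W^\top E,\qquad T=T_0+T_1,$$
all of which are zero if $j=1$. Then
$$M=2T^\top T-(\Sigma-\lambda_jI)-E. \tag{20}$$
From $\|G^{-1/2}W^\top v\|_2=\sup_{a\ne0}(Wa)^\top v/\sqrt{a^\top Ga}$ we obtain
$$\|T_0y\|_2=\|BB^\top y\|+O(\theta+\zeta)\|y\|,\qquad \|T_1y\|_2\le C\eta_jN_j(y). \tag{21}$$

(a) This follows from (20), (21), Lemma 1 and the identity
$$2\|BB^\top y\|^2-y^\top(\Sigma-\lambda_jI)y=R_j(y).$$

(b) We have $T_0\beta_j=(\lambda_j-\tau)G^{-1/2}W^\top\beta_j$, and
$$|\beta_j^\top Wa|\le\sum_{i<j}|a_i|\sqrt{\varepsilon_i/g_{ij}}\le\kappa\|Ba\|/\sqrt\delta .$$
Since $N_j(\beta_j)=\sqrt\delta$, it follows that $\|T\beta_j\|_2\le C\sqrt\delta(\eta_j+\zeta\kappa)$. Now use $M\beta_j=2T^\top T\beta_j-E\beta_j$, together with (21) and Lemma 1.

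(c) Whenever $G_\tau\succ0$,
$$u^\top F_\tau u=2\max_a\{2(Wa)^\top(\widehat\Sigma-\tau I)u-a^\top G_\tau a\}-u^\top(\widehat\Sigma-\tau I)u .$$
This applies at $\tau=\lambda_j-x$, because $G_{\lambda_j-x}=G_{\lambda_j}+xW^\top W\succ0$. The maximum of a sum is at most the sum of the maxima, so
$$u^\top F_{\lambda_j-x}u\le u^\top F_{\lambda_j}u+x(2\|\Pi_Wu\|_2^2-1).$$
Lemma 2 gives $\|\Pi_W\beta_j\|_2\le\theta/(1-\theta)\le1/4$. Thus $\|\Pi_Wu\|_2\le1/2$, which proves (c).

(d) We have $2T^\top T\succeq\frac32T_0^\top T_0-6T_1^\top T_1$. By (21), for all $y$,
$$\begin{aligned}\tfrac32\|T_0y\|_2^2-y^\top(\Sigma-\lambda_jI)y&\ge\tfrac12R_j(y)-C(\theta+\zeta)\|y\|^2\\&\ge\tfrac\delta4\{\|y\|_2^2-(\beta_j^\top y)^2\}-C(\theta+\zeta)\delta\|y\|_2^2 .\end{aligned}$$
The second claim of Lemma 1, applied to $Wa$, gives $\|T_1e_l\|_2\le C\eta\sqrt\delta$ for every $l$. Hence $\|T_1^\top T_1\|_\infty\le C\delta\eta^2$. Take the inner product of (20) with $H$, and use $H\succeq0$, $\operatorname{tr}H=1$ and $\|H\|_1\le2s$. ∎

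## B Proof of Concentration Results

### B.1 Proof of Lemma 1

We assign weights to a finite family of subspaces.

- For $j\le k$, let $U_{j,0}=\operatorname{span}(\beta_j)$. For $m\ge1$, let $U_{j,m}=\operatorname{span}\{\beta_i:i\le k,\ 2^{m-1}\le|i-j|<2^m\}$. At most $k^2$ of these are nonzero, and each nonzero one gets weight $\omega=2^m+t+L$.
- The spaces $Q\,\mathbb R^S$ with $|S|=s$, and the coordinate axes, get weight $\omega=h+t+L$. There are at most $2e^h$ of them.

Every subspace has dimension at most its weight, and $\sum_Ue^{-4\omega(U)}\le e^{-t}/2$. All weights are at most $Cn$, since $k\delta\le1$, $\Gamma_k\le1$ and $\eta_k\le1$.

Apply (10) to each sum $U+U'$ with $x=4\omega(U)+4\omega(U')$. With probability at least $1-e^{-t}$, for all pairs and all $u\in U$, $u'\in U'$,
$$|u^\top Eu'|\le\frac C{\sqrt n}\big(\sqrt{\omega(U)}+\sqrt{\omega(U')}\big)\|u\|_2\|u'\|_2. \tag{22}$$

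Fix $j$ and decompose $y=\sum_my_m+\sum_rQu_r$, where $y_m\in U_{j,m}$, $\|u_r\|_0\le s$ and $\sum_r\|Qu_r\|_2\le2[y]$. There are at most $CL$ indices $m$, and
$$\|y_m\|_2^2\le\frac{2\|y_m\|_{(j)}^2}{2^m\delta},\qquad \sum_m\|y_m\|_{(j)}^2\le\|y\|_{(j)}^2 .$$
Let $v$ run over the pieces of this decomposition, each with the weight of its subspace. The Cauchy–Schwarz inequality and $\Gamma_j\ge\delta$ give
$$\sum_v\|v\|_2\le\frac{CN_j(y)}{\sqrt\delta}$$
and
$$\sum_v\sqrt{\omega(v)}\,\|v\|_2\le C\Big(\sqrt{\frac{t+L}\delta}+\sqrt{\frac{h+t+L}{\Gamma_j}}\Big)N_j(y)\le C\sqrt{n\delta}\,\eta_jN_j(y).$$
Decompose $y'$ in the same way and sum (22) over all pairs of pieces. This proves the first claim.

For the second claim, treat $y'=e_l$ as a single piece. In the penalized setting its weight is $h+t+L=n\delta^2\eta^2$, and the same summation gives $|e_l^\top Ey|\le C\eta\sqrt\delta\,N_j(y)$. ∎
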